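# A Complexity Dichotomy for Combining Classifiers and Clusterers using Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class probabilities produced by a classifier can be refined by asking that instances which are often clustered together receive similar labels. Any Bregman divergence can serve as the loss in the resulting optimization problem, but the available guarantees assume that it is jointly convex. This paper shows that the assumption marks the boundary of efficient computation. Take any $C^3$ Legendre generator with positive definite Hessian on the probability simplex, with at least three classes. If its divergence is jointly convex, the optimal consensus can be approximated to any fixed accuracy in polynomial time. Otherwise, this is NP-hard. On an arbitrary bounded domain, the only further tractable generators are obtained by adding one-dimensional summands. On any domain, an irreducible regular divergence of dimension at least two is hard as soon as a single input has two optimal labelings. The dichotomy holds both before and after variable splitting. The proof uses the graph to compute in the matrix group generated by the Hessians, and shows that only log-determinant divergences prevent this group from producing repulsive interactions.

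## 1. Introduction

In many applications a classifier is trained once and later applied to batches of unlabeled data. Clustering a batch reveals which of its instances resemble one another, and this information can be used to correct the predictions. Acharya et al. [2012] formulated the correction as an optimization problem. One term keeps the new class probabilities near those of the classifier, and a second keeps them near each other on similar instances. Both terms use a Bregman divergence, which is meant to be chosen to suit the application. Their algorithm, **OAC³**, splits each variable into two copies and updates the copies alternately.

This paper addresses the question of how much freedom there is in that choice. The convergence analysis of **OAC³** requires a jointly convex divergence. One might expect a better analysis, or a different algorithm, to remove this requirement. The objective is smooth, each pairwise term only encourages agreement, and the split objective can be minimized exactly in either block.

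We show that, for multi-class probability vectors and Legendre generators, no algorithm can remove it unless P = NP. A failure of joint convexity anywhere in the simplex, however slight, makes the problem hard to approximate. For example, the Itakura–Saito divergence is tractable for unnormalized scores, and for probabilities of two classes, but it is hard for probabilities of three classes. These facts follow from a classification of all smooth Legendre generators on bounded domains.

Section 2 reviews earlier work, and Section 3 describes the problem and states the results. The tractable and hard cases are analyzed in Sections 4 and 5. Section 6 treats familiar divergences, and Section 7 concludes. The longer proofs are in the appendix.

**Notation.** For a function $\phi$ we write $\hat x=\nabla\phi(x)$ and $H(x)=\nabla^2\phi(x)$. The derivative of $H$ at $x$ in direction $h$ is $T(x)[h]$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The letter $C$ denotes constants that do not depend on the number of instances. The open simplex on $k+1$ classes is regarded as an open subset of $\mathbb R^k$.

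## 2. Related Work

The results connect graph-based learning, alternating minimization, the complexity of labeling problems, and the geometry of convex cones. We discuss these in turn.

Graph-based semi-supervised methods use the squared loss [Zhu et al. 2003] or the KL divergence [Subramanya and Bilmes 2011], and both lead to convex programs. Global convergence of alternating minimization was proved for KL by Csiszár and Tusnády [1984], and for jointly convex Bregman divergences by Wang and Schuurmans [2003] and Bauschke et al. [2006]. Bauschke and Borwein [2001] characterized joint convexity, which is a restrictive property. Léger and Aubin-Frankowski [2023] replace it by a convexity assumption on a marginal of the particular objective. All of these are sufficient conditions for a given algorithm to succeed.

For finite label sets, Thapper and Živný [2016] proved that every finite-valued constraint language is either solved by a linear program or NP-hard. We borrow from that literature the strategy of expressing MAX-CUT with gadgets, as well as the linear program used in Section 4. Their theorem does not decide our problem, because hardness on a finite set of labels need not persist on the continuum. Bodirsky et al. [2018] study infinite label sets with piecewise linear homogeneous costs.

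Maps that preserve the order defined by a cone are known to be rigid [Rothaus 1966; Bertram 1996], and self-scaled barriers are known to be built from log-determinants [Hauser and Güler 2002]. Lemma A.2 is a statement of this kind. We prove it from the standard theory of symmetric cones [Faraut and Korányi 1994].

The closest work is that of Acharya et al. [2012], whose two objectives we study unchanged. They analyze one algorithm under joint convexity, whereas our lower bounds apply to every algorithm. The tractable side of our dichotomy uses known techniques. The contribution is the proof that all remaining cases are hard.

## 3. Description of the Problem

### 3.1. Objective Functions

**Definition 3.1.** A *generator* is a $C^3$ function $\phi$ on an open convex set $\Omega\subseteq\mathbb R^k$ with positive definite Hessian. Its Bregman divergence and symmetrized divergence are
$$d(x,y)=\phi(x)-\phi(y)-\langle x-y,\hat y\rangle,\qquad c(x,y)=d(x,y)+d(y,x)=\langle x-y,\hat x-\hat y\rangle .$$
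The generator is *regular* if the sets $\{y\in\Omega:d(\pi,y)\le t\}$ are compact for all $\pi\in\Omega$ and $t\ge0$.

For every generator and every compact $K\subset\Omega$,
$$1+|\hat y|\le C(1+d(\pi,y)),\qquad d(\pi',y)\le C(1+d(\pi,y))\qquad(\pi,\pi'\in K,\ y\in\Omega).\tag{1}$$
Both bounds follow from $d(\pi',y)-d(\pi,y)=\phi(\pi')-\phi(\pi)-\langle\pi'-\pi,\hat y\rangle$. For the first, move $\pi'$ a fixed small distance from $\pi$ in the direction of $\hat y$ and use $d(\pi',y)\ge0$.

Since $d\le c$, a regular generator is of Legendre type: $|\hat y|\to\infty$ at the boundary of $\Omega$. By (1), the two notions coincide when $\Omega$ is bounded. By Legendre duality [Rockafellar 1970, Theorem 26.5], $\nabla\phi$ maps $\Omega$ diffeomorphically onto an open convex set, which is $\mathbb R^k$ when $\Omega$ is bounded. Its inverse is the gradient of the conjugate $\psi$, and $d(x,y)=\phi(x)+\psi(\hat y)-\langle x,\hat y\rangle$.

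An *input* consists of classifier outputs $\pi_1,\dots,\pi_n\in\Omega$, a symmetric similarity matrix $\mathbf S\in[0,1]^{n\times n}$, and a weight $\alpha>0$. Typically $\mathbf S$ is a *co-association matrix*: $s_{ij}$ is the fraction of the partitions in a cluster ensemble that put $i$ and $j$ together. The consensus objective and its split form, with a fixed penalty $\lambda>0$, are
$$J_0(y)=\sum_i d(\pi_i,y_i)+\alpha\sum_{i,j}s_{ij}\,d(y_i,y_j),\tag{2}$$
$$J(l,r)=\sum_i d(\pi_i,r_i)+\alpha\sum_{i,j}s_{ij}\,d(l_i,r_j)+\lambda\sum_i d(l_i,r_i).\tag{3}$$
All variables range over $\Omega$. **OAC³** is alternating minimization of $J$.

### 3.2. Main Results

Call an input *$(K,\kappa)$-bounded* if all $\pi_i$ lie in the compact set $K\subset\Omega$ and $\alpha\sum_js_{ij}\le\kappa$ for all $i$. An *$\varepsilon$-solution* is a labeling whose objective is within $\varepsilon n$ of the infimum. The generator is fixed, and algorithms read and write rational numbers.

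**Definition 3.2.** An objective is *tractable* if, for all $K$, $\kappa$ and $\varepsilon>0$, some polynomial-time algorithm finds $\varepsilon$-solutions of $(K,\kappa)$-bounded inputs. It is *hard* if this task is NP-hard for some $K$, $\kappa$ and $\varepsilon>0$.

A constant labeling has cost at most $Cn$. Hence a hard objective is also NP-hard to approximate within some constant factor greater than one.

**Theorem 3.3 (Dichotomy).** *Let $\phi$ be a regular generator on a bounded domain, and let $\lambda>0$. Suppose that in some linear coordinates $\Omega=\Omega_0\times\Omega_1\times\dots\times\Omega_m$ and*
$$\phi(x)=\phi_0(x_0)+\phi_1(x_1)+\dots+\phi_m(x_m),\tag{4}$$
*where $\phi_0$ has a jointly convex divergence and $x_1,\dots,x_m$ are scalars. Either kind of summand may be absent. Then $J_0$ and $J$ are tractable.*

*In every other case $J_0$ and $J$ are hard. This holds even when the $\pi_i$ come from a fixed finite set and $\mathbf S$ is the co-association matrix of a fixed number of partitions.*

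**Corollary 3.4.** *For a regular generator on the simplex with at least three classes, $J_0$ and $J$ are tractable if $d$ is jointly convex, and hard otherwise. With two classes they are always tractable.*

*Proof.* A product of polytopes of positive dimensions $k_1,k_2$ has at least $(k_1+1)(k_2+1)>k_1+k_2+1$ vertices, so it is not a simplex. Thus (4) can have only one summand. ∎

The hardness comes from a principle that does not need a bounded domain. Let $G$ be the group generated by the matrices $H(x)^{-1}H(y)$ with $x,y\in\Omega$. Call $\phi$ *irreducible* if $G$ has no invariant subspace other than $0$ and $\mathbb R^k$.

**Theorem 3.5 (One tie implies hardness).** *Let $\phi$ be regular and irreducible, with $k\ge2$. If $J_0$ has two global minimizers on some input, then $J_0$ is hard.*

## 4. Analysis of the Tractable Divergences

**Lemma 4.1.** *$J_0$ and $J$ are tractable if (a) $\Omega$ is bounded and $d$ is jointly convex, or (b) $k=1$. They are also tractable for sums of such generators over a product domain.*

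*Proof.* We first confine the labels to a fixed compact convex set. In case (a), fix $p\in\Omega$ and replace each label $y$ by $(1-\delta)y+\delta p$. By convexity, this raises the objective by at most $C\delta n$. In case (b), clip the labels to the smallest interval containing $K$. No term increases, since $d(x,y)=\int_y^x(x-s)\phi''(s)\,ds$.

The total weight of all terms is $O(n)$. By uniform continuity, at an additional cost that is an arbitrarily small multiple of $n$, we may restrict the labels to a fixed finite net, round the $\pi_i$ to another, and replace $d$ by a finite rational table.

In case (a), solve the linear program that has a distribution on the net for each variable, and a joint distribution with these marginals for each pairwise term. Its value is at most the cost of the best labeling from the net. By Jensen's inequality, the means of the distributions form a labeling whose cost is at most this value, up to the rounding error.

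In case (b), for $x<x'$ and $y<y'$ we have
$$d(x,y)+d(x',y')-d(x,y')-d(x',y)=-(x'-x)(\hat y'-\hat y)<0 .$$
A sufficiently accurate table is therefore submodular. A sum of unary and pairwise submodular costs on a finite chain is minimized by one minimum cut [Schlesinger and Flach 2006, extending Ishikawa 2003].

For a sum of generators, the problem separates into one problem per summand. ∎

## 5. Hardness Analysis

Throughout this section and the appendix, $\phi$ is regular. A linear change of coordinates does not alter $d$, so we assume that $H(p_0)=I$ for some $p_0\in\Omega$. Then $G$ is generated by the symmetric matrices $H(x)$. It is path connected and closed under transposition.

### 5.1. Tools for Proving Hardness

A *network* is a finite set of vertices with an energy
$$E(y)=\sum_i a_i\,d(\pi_i,y_i)+\sum_i b_i\,c(y_i,\rho_i)+\sum_{i<j}w_{ij}\,c(y_i,y_j),$$
where $a_i>0$, $b_i,w_{ij}\ge0$ and $\pi_i,\rho_i\in\Omega$. The three kinds of terms are *anchors*, *pins* and *edges*. Since $\mathbf S$ is symmetric, $J_0$ is a network energy with unit anchors and no pins. Call $\phi$ *ambiguous* if some network has two global minimizers.

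We use three elementary facts.

* **Compactness.** By (1), labelings of bounded energy lie in a compact set, uniformly when the parameters vary in a compact set. Thus minima are attained and depend continuously on the parameters, and near-minimizers are close to minimizers. The same holds when one label is prescribed.

* **Adjustment.** Up to an additive constant,
$$a\,d(\pi,y)+b\,c(y,\rho)=a\,\psi(\hat y)+b\langle y,\hat y\rangle-\langle a\pi+b\rho,\hat y\rangle-\langle b\hat\rho,y\rangle.\tag{5}$$
By changing an anchor, we can add small multiples of $\psi(\hat y)$, of either sign, and small linear functions of $\hat y$. If $b>0$, we can also add small multiples of $\langle y,\hat y\rangle$ and small linear functions of $y$.

* **Balancing.** Let $F$ be continuous and put $\chi(\xi)=\min_z[F(z)-\langle\xi,z-z^0\rangle]$. Suppose that the minimizers lie in a compact set, locally uniformly in $\xi$. At an interior maximum of the concave function $\chi$, the point $z^0$ lies in the convex hull of the minimizers. This follows from Danskin's theorem.

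**Lemma 5.1.** *If $\Omega$ is bounded and $d$ is not jointly convex, then $\phi$ is ambiguous.*

*Proof.* First, $c$ is not jointly convex, by an argument of Chafaï [2006]. If it were, then $\langle v,H(x)v\rangle=\lim_{t\to0}t^{-2}c(x+tv,x)$ would be convex in $(x,v)$. Then
$$d(x,y)=\int_0^1(1-t)\langle x-y,H(y+t(x-y))(x-y)\rangle\,dt$$
would be convex too.

Hence $E(y_1,y_2)=c(y_1,y_2)+\sum_{i=1}^2[a\,d(p_0,y_i)+b\,c(y_i,p_0)]$ is not convex for small $a,b>0$. Take $b/a$ so small that $p_0-\frac ba(\rho-p_0)\in\Omega$ for all $\rho\in\Omega$. Move the pins to arbitrary points $\rho_i$ and the anchors to $p_0-\frac ba(\rho_i-p_0)$. By (5), this adds $-b\sum_i\langle\hat\rho_i-\hat p_0,y_i\rangle$ and a constant. Since $\nabla\phi(\Omega)=\mathbb R^k$, every linear perturbation of $E$ is a network energy up to a constant.

Suppose that each of them has a unique minimizer. For $F=E$ and any $z^0\in\Omega^2$, the function $\chi$ tends to $-\infty$ at infinity and so has a maximum. By balancing, $z^0$ minimizes a linear perturbation of $E$. Thus $E$ has a supporting affine function at every point and is convex, a contradiction. ∎

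**Lemma 5.2.** *If $\phi$ is irreducible and ambiguous, and $k\ge2$, then every real $k\times k$ matrix is a nonnegative linear combination of elements of $G$.*

The proof is in Appendix A. The gadget needed for the reduction is the following.

**Definition 5.3.** A *$\delta$-switch* is a network $\Lambda$ with two terminal vertices $o,o'$ that have identical anchors, together with constants $\mu\in\mathbb R$ and $\eta>0$, a compactly supported continuous function $\sigma:\mathbb R^k\to[-1,1]$, and points $x_{+1},x_{-1}\in\Omega$, such that:

* (S1) every labeling satisfies $\Lambda(y)\ge\mu+\eta\,(\sigma(y_o)\sigma(y_{o'})-\delta)$;
* (S2) for all $s,s'\in\{\pm1\}$, some labeling with $y_o=x_s$ and $y_{o'}=x_{s'}$ satisfies $\Lambda(y)\le\mu+\eta\,(ss'+\delta)$.

**Lemma 5.4.** *If $\phi$ is irreducible and ambiguous, and $k\ge2$, then $\delta$-switches exist for every $\delta>0$.*

A switch rewards its terminals for disagreeing, although each of its edges rewards agreement. Here is the idea of the construction, which is carried out in Appendix B. We start from a vertex that has two optimal labels. A chain of weakly attached vertices transmits a small signal describing this label, and a suitable chain multiplies the signal by any chosen element of $G$. Edges between the ends of such chains give bilinear interactions. By Lemma 5.2, these can be added up to give a repulsive interaction of rank one. The chains disturb the original tie, so it must be restored after they are attached.

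**Lemma 5.5.** *If $\delta$-switches exist for every $\delta>0$, then $J_0$ is hard. If $\Omega$ is also bounded, then $J$ is hard for every $\lambda>0$. The hard inputs have the form stated in Theorem 3.3.*

The proof is in Appendix C.

### 5.2. Proofs of the Main Theorems

Theorem 3.5 follows from Lemmas 5.4 and 5.5. The tractable part of Theorem 3.3 is Lemma 4.1.

For the hard part, write $\mathbb R^k$ as an orthogonal sum of minimal $G$-invariant subspaces. This is possible because $G$ is closed under transposition. The matrix $\nabla^2\psi(\hat x)=H(x)^{-1}$ is then block diagonal on all of $\mathbb R^k$, so $\psi$ is a sum of functions of the blocks. Consequently $\Omega$ is a product, and $\phi$ is a sum of irreducible regular generators on bounded domains.

If $\phi$ does not have the form (4), some summand has dimension at least two and a divergence that is not jointly convex. By Lemmas 5.1 and 5.4, it has $\delta$-switches for all $\delta$. Give all anchors and pins of such a switch one common value in the other blocks. These blocks add a nonnegative energy, which vanishes at that value. Extend $\sigma$ so that on $\Omega$ it ignores the other blocks. This gives a $\delta$-switch for $\phi$, and Lemma 5.5 applies. ∎

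## 6. Application to Common Divergences

Let $\phi(p)=\sum_\ell f(p_\ell)$ on the simplex with at least three classes, where $f\in C^3(0,1)$, $f''>0$ and $f'(0^+)=-\infty$. This generator is regular. At a point $y$ with $y_1=y_2=t<1/2$, the second derivative of $d(\pi,\cdot)$ in the direction $(1,-1,0,\dots,0)$ is
$$2f''(t)+f'''(t)(2t-\pi_1-\pi_2),$$
where subscripts denote coordinates. Let $\pi_1,\pi_2\to0$. By Corollary 3.4, **both objectives are hard whenever $tf''(t)$ fails to be nondecreasing on $(0,1/2)$.** Together with Lemma 4.1, this gives the following table.

| Divergence | $f''(t)$ | Unnormalized scores, or two classes | Simplex with at least three classes |
|---|---|---|---|
| KL, generalized I-divergence | $1/t$ | tractable | tractable |
| Logistic loss | $1/(t(1-t))$ | tractable | tractable |
| Itakura–Saito | $1/t^2$ | tractable | hard |
| Bose–Einstein | $1/(t(1+t))$ | tractable | hard |
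| $\beta$-divergence, any $\beta<1$ | $t^{\beta-2}$ | tractable | hard |

Acharya et al. [2012] list the Itakura–Saito and Bose–Einstein divergences as jointly convex. The computation above shows that they are not.

On unbounded domains, joint convexity is no longer necessary for uniqueness. The log-determinant divergence on positive definite matrices is not jointly convex, yet Lemma A.3 shows that it is never ambiguous.

## 7. Concluding Remarks

For regular generators on bounded domains, and assuming P ≠ NP, a consensus labeling can be approximated efficiently for exactly two reasons: joint convexity, and the ordering of scalar labels. Only the first is available for multi-class probability vectors. Variable splitting simplifies the updates but leaves this classification unchanged.

The results concern the worst case, and the inapproximability constant depends on the generator and is not made explicit. We have not classified non-Legendre generators. On unbounded domains, Theorem 3.5 gives a criterion for hardness, but we do not know whether every unambiguous generator is tractable.

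# APPENDIX

## A. Proofs for the Group Generated by the Hessians

In Lemmas A.1 and A.2, $\phi$ is irreducible and $k\ge2$. In particular, $H$ is not constant. Lemma 5.2 follows by combining the three lemmas of this appendix.

**Lemma A.1.** *Either every matrix is a nonnegative combination of elements of $G$, or $G$ preserves a closed convex cone $\mathcal C$ that has nonempty interior and is contained in its dual cone $\mathcal C^*$.*

*Proof.* We first show that $G$ spans all matrices. Its commutant is closed under transposition, and the symmetric elements of the commutant are scalar by irreducibility. Let $N$ be a skew element. It commutes with every $T(x)[h]$, so moving $N$ from one argument of the symmetric form $D^3\phi(x)$ to another changes the sign. Three such moves give
$$D^3\phi[Na,b,v]=-D^3\phi[a,Nb,v]=D^3\phi[a,b,Nv]=-D^3\phi[Na,b,v].$$
If $N\ne0$, then $N$ is invertible by irreducibility, so $D^3\phi\equiv0$, a contradiction. The commutant therefore consists of scalars, and the claim follows from the double commutant theorem.

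Next we use a minimal rank argument familiar from matrix semigroups [Radjavi and Rosenthal 2000]. Let $\mathcal A$ be the closed convex cone generated by $G$. It is closed under products and transposition. For nonzero $Q\in\mathcal A$, it contains $\lim_j(Q^{\mathsf T}Q/\|Q\|^2)^j$, the orthogonal projection onto the top eigenspace of $Q^{\mathsf T}Q$. So if $\nu$ is the least rank of a nonzero element, $\mathcal A$ contains an orthogonal projection $P$ of rank $\nu$.

By minimality, every $Q\in P\mathcal AP$ satisfies $Q^{\mathsf T}Q=\|Q\|^2P$. The convex cone $P\mathcal AP$ spans all operators on the range of $P$, so it has interior among them. Multiples of orthogonal $\nu\times\nu$ matrices have no interior unless $\nu=1$. Hence $P=vv^{\mathsf T}$ for a unit vector $v$.

If $\langle v,gv\rangle<0$ for some $g\in G$, then $PgP$ is a negative multiple of $P$. So $\mathcal A$ contains $\pm g_1Pg_2$ for all $g_1,g_2\in G$, and these span all matrices. The convex cone generated by $G$ is then dense, and hence is the whole space.

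Otherwise $\langle gv,g'v\rangle\ge0$ for all $g,g'\in G$. Take $\mathcal C$ to be the closed convex cone generated by $Gv$. It has interior by irreducibility. ∎

We use the following facts from Faraut and Korányi [1994, Chapters I–III].

* For a closed convex cone $\mathcal C$ that has interior and contains no line, put $F(u)=\log\int_{\mathcal C^*}e^{-\langle u,s\rangle}ds$. This function has positive definite Hessian on $\operatorname{int}\mathcal C$. It satisfies $F(gu)=F(u)-\log|\det g|$ for automorphisms $g$ of $\mathcal C$, and $-\nabla F$ is a bijection from $\operatorname{int}\mathcal C$ to $\operatorname{int}\mathcal C^*$.

* (Koecher–Vinberg.) A self-dual cone whose automorphisms act transitively on its interior is the cone of squares of a Euclidean Jordan algebra. We write $\circ$ for the product, $e$ for the unit, $L(a)$ for the symmetric operator of multiplication by $a$, and $P(w)=2L(w)^2-L(w^2)$.

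* (Polar decomposition.) For such a cone, the symmetric positive definite elements of the identity component of the automorphism group are the $P(w)$ with $w\in\operatorname{int}\mathcal C$.

* In a simple algebra, a positive multiple $\Phi$ of $-\log\det$ satisfies $\nabla\Phi(w)=-w^{-1}$ and $\nabla^2\Phi(w)=P(w)^{-1}$. Composing $\Phi$ with $P(u)$, for $u\in\operatorname{int}\mathcal C$, changes it by a constant.

**Lemma A.2.** *In the second case of Lemma A.1, $\mathcal C$ is the cone of squares of a simple Euclidean Jordan algebra. After an affine change of variable, $\Omega=\operatorname{int}\mathcal C$ and $d$ is a positive multiple of the divergence of $\Phi$.*

*Proof.* Let $\Gamma=\{g:g\mathcal C=g^{\mathsf T}\mathcal C=\mathcal C\}$. This is a closed subgroup of $GL(k)$ containing $G$. Let $\mathfrak g$ be its Lie algebra. For $A\in\mathfrak g$ and $u\in\operatorname{int}\mathcal C$, differentiating the transformation rule for $F$, first in $g$ and then in $u$, gives
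$$\langle\nabla F(u),Au\rangle=-\operatorname{tr}A,\qquad \nabla^2F(u)Au=-A^{\mathsf T}\nabla F(u).$$

Let $\mathcal Z$ be the space of symmetric bilinear maps $Z:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ with $Z(a,\cdot)\in\mathfrak g$ for all $a$. Differentiating the curve $H(x)^{-1}H(x+ta)$ in $\Gamma$ shows that $(a,b)\mapsto H(x)^{-1}T(x)[a]b$ belongs to $\mathcal Z$. Hence $\mathcal Z\ne0$. Define $\ell_Z$ by $\langle\ell_Z,a\rangle=\operatorname{tr}Z(a,\cdot)$. Then
$$\langle\ell_Z,a\rangle=-\langle\nabla F(u),Z(a,u)\rangle=-\langle Z(u,\cdot)^{\mathsf T}\nabla F(u),a\rangle=\langle\nabla^2F(u)Z(u,u),a\rangle,$$
so that
$$Z(u,u)=\nabla^2F(u)^{-1}\ell_Z.\tag{6}$$
In particular, the vectors $\ell_Z$ form a nonzero subspace. Replacing $Z$ by $g^{-1}Z(g\,\cdot,g\,\cdot)$, with $g\in G$, replaces $\ell_Z$ by $g^{\mathsf T}\ell_Z$. By irreducibility this subspace is $\mathbb R^k$.

Now (6) gives $\mathfrak gu=\mathbb R^k$ for every $u\in\operatorname{int}\mathcal C$. All orbits of $\Gamma$ in the connected set $\operatorname{int}\mathcal C$ are open, so there is only one. Since $\nabla F(gu)=g^{-\mathsf T}\nabla F(u)$, the set $\operatorname{int}\mathcal C^*$ is also a single orbit. It contains $\operatorname{int}\mathcal C$, so $\mathcal C=\mathcal C^*$, and the Koecher–Vinberg theorem applies.

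By polar decomposition, $H(x)=P(w(x))^{-1}=\nabla^2\Phi(w(x))$, where $w(x)=(H(x)^{-1}e)^{1/2}$ is a $C^1$ map. Here the algebra is simple, because each $P(w)$ preserves every ideal and $G$ is irreducible.

Fix $x$, and put $g=P(w(x)^{1/2})$ and $N=g^{-1}Dw(x)g$. Then
$$D^3\phi(x)[ga,gb,gv]=D^3\Phi(e)[Na,b,v]=-2\langle Na\circ b,v\rangle .$$
Symmetry in $a,b$ gives $Na\circ b=a\circ Nb$. Taking $b=e$ gives $N=L(z)$ with $z=Ne$, and the identity becomes $L(b)L(z)=L(z\circ b)$. The right side is symmetric, so $L(z)$ commutes with every $L(b)$. Its eigenspaces are therefore ideals, and it is scalar.

Thus $Dw(x)=\tau(x)I$. Locally, each coordinate $w_i$ depends only on $x_i$, and $\tau=w_1'(x_1)=w_2'(x_2)$. So $\tau$ is constant, and it is nonzero because $H$ is not constant. Hence $\phi(x)=\tau^{-2}\Phi(\tau x+w_0)$ plus an affine function. Since $|\nabla\phi|$ blows up at the boundary of $\Omega$, the set $\tau\Omega+w_0$ is all of $\operatorname{int}\mathcal C$. ∎

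**Lemma A.3.** *The generator $\Phi$ on $\operatorname{int}\mathcal C$ is not ambiguous.*

*Proof.* This is the usual geodesic convexity argument; see Wiesel [2012] for matrices. Up to a constant, $d(x,y)=\langle x,y^{-1}\rangle+\Phi(x)-\Phi(y)$. Given $x,x'$, put $g=P(x^{1/2})$ and take a spectral decomposition $g^{-1}x'=\sum_j\exp(\gamma_j)e_j$. Join $x$ to $x'$ by
$$x(t)=\sum_j\exp(t\gamma_j)\,ge_j,\qquad\text{for which}\qquad x(t)^{-1}=\sum_j\exp(-t\gamma_j)\,g^{-1}e_j .$$
The function $\Phi(x(t))$ is affine, and the vectors $g^{\pm1}e_j$ are nonzero elements of $\mathcal C=\mathcal C^*$.

Join two distinct labelings in this way at every vertex. Each term of the energy becomes an affine function plus a nonnegative combination of exponentials, so it is convex in $t$. The anchor term at a vertex that moves is strictly convex. The two labelings cannot both be minimizers. ∎

## B. Proofs for the Construction of Switches

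Fix a network $E_0$ with two minimizers that differ at a vertex $o$, the *root*. The first lemma restores the tie after a small disturbance.

**Lemma B.1.** *There are a compact set $X\subset\Omega$ and $\Delta>0$ with the following property. For every continuous $U:\Omega\to[0,\infty)$ and all sufficiently small $t>0$, the anchor at $o$ in $E_0+tU(y_o)$ can be changed so that all minimizers have $y_o\in X$, and two of them have values of $\hat y_o$ at distance at least $\Delta$.*

*Proof.* Let $x'\neq x''$ be the root labels of the two minimizers, and define $x^0$ by $\hat x^0=(\hat x'+\hat x'')/2$. Put
$$E_{\epsilon,\xi}(y)=E_0(y)-\min E_0-\epsilon\,d(x^0,y_o)-\langle\xi,\hat y_o-\hat x^0\rangle,\qquad \chi_{\epsilon,t}(\xi)=\min_y\,[E_{\epsilon,\xi}(y)+tU(y_o)].$$
By adjustment, there is $R>0$ such that, for $0\le\epsilon\le R$ and $|\xi|\le R$, the function $E_{\epsilon,\xi}$ is obtained from $E_0$ by changing the anchor at $o$ and adding a constant. Let $X$ be a compact set containing $y_o$ whenever $E_{\epsilon,\xi}(y)\le0$ for such $\epsilon,\xi$.

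We have $\chi_{0,0}(0)=0$, and we claim that $\chi_{0,0}(\xi)<0$ for $\xi\ne0$. The values of $E_{0,\xi}$ at the two original minimizers sum to zero. Neither minimizes $E_{0,\xi}$, since its gradient there is nonzero. This proves the claim. By continuity, we can fix $\epsilon>0$ with $\chi_{\epsilon,0}(0)>\max_{|\xi|=R}\chi_{\epsilon,0}(\xi)$.

Averaging over the two original minimizers gives $\chi_{\epsilon,0}\le-2\gamma$, where $\gamma=\frac\epsilon4(d(x^0,x')+d(x^0,x''))>0$. Choose $\Delta$ so that $E_{\epsilon,\xi}(y)>-\gamma$ whenever $|\hat y_o-\hat x^0|<\Delta$ and $|\xi|\le R$. None of these choices depends on $U$.

Since $U$ is nonnegative and bounded on $X$, $\chi_{\epsilon,t}\to\chi_{\epsilon,0}$ uniformly as $t\to0$. So for small $t$, the function $\chi_{\epsilon,t}$ is at most $-\gamma$ and has an interior maximum $\xi$. For this $\xi$, every minimizer has $y_o\in X$ and $|\hat y_o-\hat x^0|\ge\Delta$. By balancing, applied after minimizing out the other labels, $\hat x^0$ is in the convex hull of these values $\hat y_o$. Their diameter is therefore at least $\Delta$. ∎

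An *attachment* is a finite set of new vertices with anchors, pins, and edges to each other and to the root. Let $A\ge0$ be the sum of these terms, and let $U_A(x)$ be its minimum subject to $y_o=x$. The function $U_A$ is continuous. The set $\mathcal M(A)$ of labelings with $y_o\in X$ and $A(y)=U_A(y_o)$ is compact.

A pair $(f,f')$ of continuous maps $X\to\mathbb R^k$ is *readable* if, for every $\delta>0$, there are an attachment $A$, a *reading vertex* $v$, a scale $t>0$ and a vector $z\in\mathbb R^{2k}$ such that
$$\big|\,t\,(y_v,\hat y_v)-z-(f(y_o),f'(y_o))\,\big|<\delta\qquad\text{on }\mathcal M(A).\tag{7}$$
Readable pairs are closed under positive scaling and uniform limits. The pair $x\mapsto(x,\hat x)$ is read at the root of the empty attachment.

**Lemma B.2.** *Let $(f,f')$ be readable and let $q\in\Omega$. For all sufficiently small $h$, uniformly for $q$ in compact sets, the pair $(\tilde f,H(q)\tilde f)$ is readable, where*
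$$\tilde f=\big(3H(q)+T(q)[h]\big)^{-1}\big(H(q)f+f'\big).$$
*The reading vertex can be taken to be a new vertex with a pin of positive weight.*

*Proof.* Define $\rho$ by $\hat\rho=\hat q+H(q)h$, and put $\pi=2q-\rho-h$. Both points are in $\Omega$ for small $h$. The function $Q(u)=d(\pi,u)+c(u,\rho)$ satisfies
$$\nabla Q(u)=H(u)(2u-\pi-\rho)+\hat u-\hat\rho,\qquad \nabla^2Q(u)=3H(u)+T(u)[2u-\pi-\rho].$$
Hence $\nabla Q(q)=0$ and $\nabla^2Q(q)=M:=3H(q)+T(q)[h]$. For small $h$, the Hessian is positive definite on a ball of fixed radius about $q$. Outside this ball $Q$ is bounded below by a positive constant, whereas $Q(q)\to0$ as $h\to0$. So $q$ is the unique global minimizer of $Q$. These estimates are uniform for $q$ in a compact set.

Take $A,v,t,z$ satisfying (7). Let $Y\subset\Omega$ be a compact neighborhood of the values of $y_v$ on $\mathcal M(A)$. As $\epsilon\to0$, every minimizer $u$ of $Q+\epsilon\,c(\cdot,y_v)$ tends to $q$, uniformly for $y_v\in Y$. The stationarity equation $\nabla Q(u)=\epsilon[H(u)(y_v-u)+\hat y_v-\hat u]$ then gives, again uniformly,
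$$u-q=\epsilon M^{-1}[H(q)(y_v-q)+\hat y_v-\hat q]+o(\epsilon),\qquad \hat u-\hat q=H(q)(u-q)+o(\epsilon).\tag{8}$$
Fix $\epsilon$ so small that the error terms, multiplied by $t/\epsilon$, are less than $\delta$.

Add a vertex with label $u$ and energy $\eta[Q(u)+\epsilon\,c(u,y_v)]$, obtaining an attachment $A'$. On $\mathcal M(A')$ we have $A\le U_A(y_o)+O(\eta)$. By compactness, for small $\eta$ the old vertices still satisfy (7), and $y_v\in Y$. The label $u$ is optimal given $y_v$, so (8) holds. With scale $t/\epsilon$, the new vertex reads $(\tilde f,H(q)\tilde f)$ with error at most $C\delta$, where $C$ depends only on $q$ and $h$. ∎

**Lemma B.3.** *Let $f_0(x)=x+\hat x$. For every $g\in G$, the pair $(gf_0,gf_0)$ is readable at a new vertex with a pin of positive weight.*

*Proof.* Suppose that $(f,H(p)f)$ is readable. Apply Lemma B.2 with $q=p+s$ and $h=O(|s|)$. Since $H(p)=H(q)-T(q)[s]+o(|s|)$,
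$$\tfrac32\tilde f=\Big(I-H(q)^{-1}T(q)\big[\tfrac13h+\tfrac12s\big]+o(|s|)\Big)f ,$$
uniformly for $p$ in compact sets. Two choices of $h$ are useful:
$$h=-\tfrac32s:\quad \tfrac32\tilde f=(I+o(|s|))f;\qquad\qquad h=\tfrac32s:\quad \tfrac32H(q)\tilde f=(I+o(|s|))H(p)f .$$
For arbitrary $p,q\in\Omega$, divide the segment between them into $N$ equal steps and make the same choice at each step. A product of $N$ matrices $I+o(1/N)$ tends to $I$. In the limit we obtain two moves that preserve readability:
$$\text{(i)}\ \ (f,H(p)f)\mapsto(f,H(q)f),\qquad\quad\text{(ii)}\ \ (f,H(p)f)\mapsto(H(q)^{-1}H(p)f,\ H(p)f).$$

Recall that $H(p_0)=I$. Going from $p_0$ to $q$ by (i) and returning by (ii) takes $(f,f)$ to $(H(q)f,H(q)f)$. Going by (ii) and returning by (i) takes it to $(H(q)^{-1}f,H(q)^{-1}f)$.

Lemma B.2 with $q=p_0$ and $h=0$, applied to $(x,\hat x)$, shows that $(f_0,f_0)$ is readable. Hence so is $(gf_0,gf_0)$ for every $g\in G$. One more application with $q=p_0$ and $h=0$ multiplies this pair by $2/3$ and supplies the required reading vertex. ∎

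**Proof of Lemma 5.4.** Let $e_1,\dots,e_k$ be the standard basis. By Lemma 5.2, there are a finite set $G_0\subset G$ containing $I$ and coefficients $\gamma_{jg}\ge0$ such that
$$\sum_{g\in G_0}\gamma_{jg}\,g=-e_je_j^{\mathsf T}\qquad(j=1,\dots,k).\tag{9}$$

*Step I: a tied network.* For each $g\in G_0$, take an attachment that reads $(gf_0,gf_0)$ with error less than $\delta'\le1$ at a pinned vertex $v_g$. The attachments share only the root. Add them to $E_0$ with a common small weight, and change the root anchor by Lemma B.1, taking for $U$ the sum of their functions $U_A$. Call the resulting energy $E$ and its set of minimizers $\mathcal M$. Each minimizer has root label in $X$ and is optimal on every attachment given that label. So all the estimates (7) hold on $\mathcal M$.

Since $\langle x-x',\hat x-\hat x'\rangle\ge0$, we have $|f_0(x)-f_0(x')|\ge|\hat x-\hat x'|$. Hence, for some $j$, the smallest and largest values of $\langle e_j,f_0(y_o)\rangle$ on $\mathcal M$ are $\zeta-\omega$ and $\zeta+\omega$, with $\omega\ge\Delta/(2\sqrt k)$. Let $x_{-1}$ and $x_{+1}$ be root labels attaining them, and put $f=f_0-\zeta e_j$. Choose a compactly supported continuous $\sigma:\mathbb R^k\to[-1,1]$ that equals $\langle e_j,f\rangle/\omega$ on the root labels of $\mathcal M$.

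*Step II: the interaction.* By (7), there are functions $R_g(y)=t_gy_{v_g}-z_g$ and $\hat R_g(y)=t_g\hat y_{v_g}-z_g'$, with $t_g>0$, that are both within $\delta'$ of $gf(y_o)$ on $\mathcal M$. For labelings $y,y'$ of two copies of the network, put
$$B(y,y')=-\frac1{2\omega^2}\sum_{g\in G_0}\gamma_{jg}\Big[\langle R_g(y),\hat R_I(y')\rangle+\langle\hat R_g(y),R_I(y')\rangle\Big].$$
By (9),
$$|B(y,y')-\sigma(y_o)\sigma(y'_o)|\le C\delta'\qquad\text{on }\mathcal M\times\mathcal M.\tag{10}$$
Here $C$ depends only on $X$, $\Delta$ and the data in (9), all of which were fixed before $\delta'$. We may therefore assume that $C\delta'<\delta/2$.

Observe that
$$-\langle u,\hat u'\rangle-\langle\hat u,u'\rangle=c(u,u')-\langle u,\hat u\rangle-\langle u',\hat u'\rangle .$$
So $B$ is a nonnegative combination of edge costs, plus unary terms at the reading vertices. These unary terms are multiples of $\langle u,\hat u\rangle$ and affine functions of $(u,\hat u)$. The reading vertices are pinned, so by adjustment there is $\eta_0>0$ such that
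$$\Lambda_\eta(y,y')=E(y)+E(y')+\eta B(y,y')$$
is a network energy, up to a constant, for $0\le\eta\le\eta_0$. Its terminals are the two roots, whose anchors are identical.

*Step III: verification.* Put $\mu=2\min E$; the additive constant just mentioned only shifts $\mu$. Property (S2) follows from (10).

For (S1), let $W=E(y)+E(y')-\mu\ge0$. By compactness and (10), there is $\tau>0$ such that $B\ge\sigma(y_o)\sigma(y_o')-\delta$ wherever $W\le\tau$. Thus (S1) holds there. Since $\Lambda_{\eta_0}$ is bounded below, $\eta_0B\ge-C'-W$ everywhere, for some constant $C'$. Where $W>\tau$, this gives
$$\Lambda_\eta-\mu\ge(1-\eta/\eta_0)\,\tau-C'\eta/\eta_0\ge\eta$$
for sufficiently small $\eta$. So (S1) holds there too. ∎

## C. Proofs for the Reduction

We first compare the two objectives. Acharya et al. [2012] assert that their minimizers coincide for some finite $\lambda$, but this holds only for trivial inputs. If $l=r=y$ is stationary for $J$, then $\sum_js_{ij}(\hat y_i-\hat y_j)=0$ for all $i$. So $y$ is constant on connected components, and stationarity in $r$ gives $y=\pi$. The following approximate statement is uniform in $n$ and is enough for our purpose.

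**Lemma C.1.** *Let $\Omega$ be bounded. For all $K,\kappa$ and $\varepsilon\in(0,1]$ there is $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$ and $(l,r)$ is an $\varepsilon$-solution for $J$ on a $(K,\kappa)$-bounded input, then some $2\varepsilon$-solution for $J_0$ agrees with $r$ at all but $\varepsilon n$ indices.*

*Proof.* We have $J(l,r)\le Cn$. Put $h(y)=1+|\hat y|$ and $N(R)=\#\{i:h(r_i)>R\}$. By (1),
$$\int_0^\infty N(R)\,dR=\sum_ih(r_i)\le Cn .$$
Let $R_0=\max_Kh$. For any $R_1>R_0$, some $R\in[R_0,R_1]$ therefore satisfies $RN(R)\le Cn/\log(R_1/R_0)$.

The set $Y=\{h\le R_1\}$ is compact. Given $\varepsilon'>0$, choose $\tau>0$ such that $x,z\in Y$ and $d(x',x)\le\tau$ imply $d(x,z)\le d(x',z)+\varepsilon'$. Call $i$ *bad* if $h(r_i)>R$ or $d(l_i,r_i)>\tau$. The number of bad indices is $n_b\le N(R)+Cn/(\lambda\tau)$.

Put $y_i=\pi_i$ for bad $i$ and $y_i=r_i$ otherwise. No anchor term increases. All $y_i$ satisfy $h(y_i)\le R$, so $d(y_i,y_j)\le c(y_i,y_j)\le2R\operatorname{diam}\Omega$. Consequently
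$$J_0(y)\le J(l,r)+\kappa\varepsilon'n+4\kappa\operatorname{diam}(\Omega)\,Rn_b,\qquad n_b\le Rn_b\le\frac{Cn}{\log(R_1/R_0)}+\frac{CR_1n}{\lambda\tau}.$$
Choose $R_1$ large, then $\varepsilon'$ small, and then $\lambda_0$ large, so that $J_0(y)\le J(l,r)+\varepsilon n$ and $n_b\le\varepsilon n$. Since $\inf J\le\min J_0$, the lemma follows. ∎

**Proof of Lemma 5.5.** We use the following result [Alimonti and Kann 2000]. There is $\delta_0>0$ such that, given a graph of maximum degree three with $m$ edges, it is NP-hard to find a cut within $\delta_0m$ of the maximum cut size $m^*$. Fix $\delta<\delta_0/4$.

*Step I: removing pins.* Take a $(\delta/3)$-switch. Replace each pin $b_i\,c(y_i,\rho_i)$ by $b_i\,c(y_i,u_i)+L\,d(\rho_i,u_i)$, where $u_i$ labels a new vertex. Property (S2) persists, with $u_i=\rho_i$.

For large $L$, (S1) holds with error $2\delta/3$. Otherwise there would be violating labelings of bounded energy with $L\to\infty$. Along a subsequence the old labels converge and $u_i\to\rho_i$, and the limit violates the original (S1). By compactness, we may then round all weights and anchor points to rationals, in the original coordinates, keeping the two terminal anchors identical. We obtain a rational $\delta$-switch $\Lambda$ without pins.

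*Step II: the input.* Given a graph without isolated vertices, take one copy of $\Lambda$ for each edge and identify its terminals with the endpoints of that edge. Identical anchors add up, so the total energy $\mathcal E$ is a network energy. Multiply it by a fixed integer $q$ so that all anchor weights $a_i$ are integers.

Replace vertex $i$ by $a_i$ copies, each with a unit anchor. Replace an edge of weight $w_{ij}$ by a complete bipartite graph with weights $w_{ij}/(a_ia_j)$. The new network has $n\le Cm$ vertices. Its energy is the expectation of $q\mathcal E$ when one copy of each vertex is chosen uniformly and independently.

The new edge weights are integer multiples of a fixed rational $w_0$, and so they describe a multigraph of bounded degree. Greedily split this multigraph into a fixed number $N$ of matchings. Regard each matching as a partition into pairs and singletons. If $\mathbf S$ is the co-association matrix of these partitions and $\alpha=Nw_0$, the energy is exactly $J_0$. The input is $(K,\kappa)$-bounded for a fixed finite $K$ and a fixed $\kappa$.

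*Step III: recovering a cut.* Given a labeling $y$, let $\bar\sigma_u\in[-1,1]$ be the average of $\sigma$ over the copies of the graph vertex $u$. Properties (S1) and (S2) give
$$J_0(y)\ge q\Big[m\mu+\eta\Big(\sum_{uv}\bar\sigma_u\bar\sigma_v-\delta m\Big)\Big],\qquad \min J_0\le q\big[m\mu+\eta(m-2m^*+\delta m)\big],$$
where the sum runs over the edges of the graph. For a sufficiently small fixed $\varepsilon$, every $2\varepsilon$-solution therefore satisfies
$$\sum_{uv}\bar\sigma_u\bar\sigma_v\le m-2m^*+3\delta m.\tag{11}$$

A fixed finite table evaluates $\sigma$ to within $\delta$, which changes the sum by at most $2\delta m$. The sum is affine in each $\bar\sigma_u$, so the variables can be moved to $\pm1$ one at a time without increasing it. The resulting cut has size at least $m^*-\frac52\delta m$. Hence $J_0$ is hard.

*Step IV: the split objective.* Let $\Omega$ be bounded. Add to the ensemble a fixed number of partitions into singletons, and increase $\alpha$ so that $\alpha s_{ij}$ is unchanged for $i\ne j$. This does not change $J_0$. Since $s_{ii}=1$, the objective $J$ is the split objective of the off-diagonal weights with penalty $\lambda+\alpha$. We can make this penalty exceed the $\lambda_0$ that Lemma C.1 gives for the off-diagonal weights.

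By that lemma, the right copies $r$ of an $\varepsilon$-solution for $J$ differ from a $2\varepsilon$-solution for $J_0$ in at most $\varepsilon n$ places. Computing $\bar\sigma$ from $r$ changes the left side of (11) by at most $6\varepsilon n$, which is at most $\delta m$ for small $\varepsilon$. Step III then produces a cut of size at least $m^*-3\delta m$. Hence $J$ is hard. ∎

If the terms $i=j$ are omitted from the middle sum in (3), the same proof gives hardness for all sufficiently large $\lambda$.
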